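\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Central limit theorems for spatial regression]{A short proof of the central limit theorems for spatial regression models under domain expanding and infill asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the multivariate central limit theorems of \cite{Ku19} for kernel estimators of the mean and variance functions of a spatial regression model under domain expanding and infill (DEI) asymptotics. With the covariates held fixed, the leading terms are weighted sums of independent variables, and spatial dependence enters through a single variance bound. The original statements omit some regularity conditions. We supply them and show by examples that none can be left out.
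\end{abstract}

\maketitle

\section{Introduction}

Geostatistical data are usually recorded at irregularly placed sites $s_1,\dots,s_n\in\mathbb{R}^2$. A basic nonparametric model for such data is
\begin{equation}\label{model}
Y(s_j)=\mu(X(s_j))+\sigma(X(s_j))V(s_j),\qquad j=1,\dots,n,
\end{equation}
where $X$ is a real stationary random field and the errors $V(s_j)$ are independent and identically distributed (i.i.d.) and independent of $X$. The sites may depend on $n$. In the domain expanding and infill (DEI) scheme of \cite{LuTj14} they satisfy
\[
\delta_n=\max_j\min_{k\ne j}\|s_j-s_k\|\to0,\qquad
\Delta_n=\min_j\max_{k\ne j}\|s_j-s_k\|\to\infty .
\]
The main results of \cite{Ku19} are multivariate central limit theorems for kernel estimators of $\mu$ and $\sigma^2$ under this scheme. His proof follows \cite{LuTj14} in using the version of Stein's method due to \cite{Bo82}. It attaches a growing neighbourhood to each site and bounds three error terms, using fourth-order moments and the mixing coefficient between one site and the distant part of the sample.

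Among related results, the closest for the mean function is that of \cite{Ro11}, who also exploits independence between errors and regressors. He allows the errors to form a linear process and measures dependence through joint densities. The estimators studied here come from \cite{ZhWu08}, who treat time series by martingale methods. The effect of estimating the mean on a variance estimator was analysed by \cite{HaCa89}, \cite{RWHH97} and \cite{FaYa98}. Later work on other spatial models, such as \cite{Ku20} and \cite{ChLi26}, uses blocking and coupling. For consistency of kernel estimators, \cite{Li22} show that it can suffice to know how the design fills its domain, whatever its dependence.

Our aim is to prove both theorems of \cite{Ku19} without any limit theorem for dependent variables. The argument has three parts.
\begin{enumerate}
\item A sum over the covariates in a window of length $a$ has variance $O(na)$. This is the only use of mixing, and it involves two sites at a time.
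\item Given $X$, the noise in a kernel average is a sum of independent variables with small weights, and different design points use disjoint sets of variables. This yields joint normality directly.
\item Given $X$, the cost of replacing errors by residuals is a polynomial of degree two in independent variables, which is small by orthogonality. Its coefficients are bounded by counting covariates in short intervals, so no uniform rate for the estimator of $\mu$ is needed.
\end{enumerate}
The tools are classical. Combining a density bound with a mixing bound is standard for kernel estimators \citep{Ro83}. The limit theorem in (2) is the weighted form of Lindeberg's theorem found in \cite{HaSi67}, and the expansion in (3) is the one used by \cite{HaCa89} and \cite{RWHH97}. Our contribution is to show that these tools suffice under DEI asymptotics, and to identify the conditions missing from the original statements.

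Section \ref{sec:ass} lists the assumptions and Section \ref{sec:clt} states the results. Appendix \ref{app:proofs} contains the complete proofs. Appendix \ref{app:ex}, on which the proofs do not depend, shows that the missing conditions are needed.

\subsection{Notations}
We write $X_j,Y_j,V_j$ for the values at $s_j$, and $E_X$ for expectation given $X_1,\dots,X_n$. The relation $u\lesssim v$ means that $u\le Cv$ for all large $n$, with $C$ independent of $n$ and of the site indices. The open $\epsilon$-neighbourhood of $I\subset\mathbb{R}$ is $I^\epsilon$, and $C^p(I^\epsilon)$ consists of the functions whose derivatives of orders $0,\dots,p$ are bounded there. The cardinality of a finite set $S$ is $|S|$.

\section{Assumptions}\label{sec:ass}

Assumptions (A1)--(A4) are those of \cite{Ku19}. They involve constants $\kappa>0$ and $\gamma>\max\{1,2\theta\}$, where $\theta=\kappa/(2+\kappa)$.

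\medskip
(A1): \textbf{Assumption on the covariate field}
\begin{itemize}
\item[(i)] $X$ is strictly stationary. For finite sets $S',S''\subset\mathbb{R}^2$ at distance $d$,
\[
\alpha(S',S''):=\sup|P(A\cap B)-P(A)P(B)|\le\psi(|S'|,|S''|)\varphi(d),
\]
where $A$ and $B$ range over the events determined by $X$ on $S'$ and on $S''$. Here $\psi$ is symmetric and increasing, and $\varphi$ decreases to $0$.
\item[(ii)] $\sum_{j\ge m}j\varphi^\theta(j)=O(m^{-4-3\gamma})$.
\item[(iii)] $n\psi(1,n)\varphi\big((\delta_n^2h_n^\theta)^{-1/\gamma}\big)\to0$.
\end{itemize}

(A2): \textbf{Assumption on the bandwidths $b_n$ and $h_n$}
\begin{itemize}
\item[(i)] $b_n\to0$ and $h_n\to0$.
\item[(ii)] $n(b_n+h_n)\to\infty$, $\liminf n(b_n^2+h_n^2)>0$ and $n(b_n^5+h_n^5)\to0$.
\item[(iii)] $\delta_n^{-2-2/\gamma}(b_n+h_n)^{1-2\theta/\gamma}\to0$.
\end{itemize}

(A3): \textbf{Assumption on the kernel}
\begin{itemize}
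\item[(i)] $K$ is a bounded even function of bounded support with $\int K=1$. It may take negative values.
\end{itemize}

(A4): \textbf{Assumption on the model}
\begin{itemize}
\item[(i)] The density $f$ of $X(s)$ and the function $\sigma$ are bounded away from $0$ on $I^\epsilon$, for some compact $I$ and some $\epsilon>0$.
\item[(ii)] $\mu\in C^4(I^\epsilon)$ and $\sigma\in C^2(I^\epsilon)$. The joint densities of $X$ at up to four distinct sampling sites have a common bound.
\item[(iii)] $E[V_1]=0$, $E[V_1^2]=1$ and $E[|V_1|^{8+4\kappa}]<\infty$.
\item[(iv)] $X$ and $V$ are independent.
\end{itemize}

Read literally, these assumptions do not imply the two theorems. We therefore add (A5) and, for the variance function only, (A6).

\medskip
(A5): \textbf{Regularity needed for both theorems}
\begin{itemize}
\item[(i)] Every unit square contains at most $C\delta_n^{-2}$ sites.
\item[(ii)] $f$ is Lipschitz on $I^\epsilon$.
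\item[(iii)] $nb_n\to\infty$.
\end{itemize}

(A6): \textbf{Regularity needed for the variance function}
\begin{itemize}
\item[(i)] $nh_n\to\infty$ and $h_n/(nb_n^2)\to0$.
\item[(ii)] The integral in (A3) exists in the sense of Riemann.
\end{itemize}

\begin{remark}
Each added condition corresponds to a step taken in \cite{Ku19}. The proof of Proposition 3.2 there bounds the number of sites in a disc or annulus by a multiple of its area over $\delta_n^2$. This is the role of (A5)(i), which holds if the sites are at least $c\delta_n$ apart. The smoothing bias is treated there as being of second order, which calls for (A5)(ii). The proof of Theorem 3.2 there takes $b_n$ and $h_n$ to be of the same order, and then (A5)(iii) and (A6)(i) follow from (A2). They also follow if (A2)(ii) is imposed on each bandwidth separately. Finally, that proof applies a pointwise bound for the estimator of $\mu$ at all the random points $X_j$ at once, and (A6)(ii) is what lets us control the estimator at those points. Appendix \ref{app:ex} shows that deleting any one of these conditions makes the corresponding theorem false.
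\end{remark}

\section{Multivariate central limit theorems for the mean and variance functions}\label{sec:clt}

\subsection{Limit theorems}
For a bandwidth $a>0$, define the weights
\[
w_j(x;a)=\frac{K((x-X_j)/a)}{\sum_{k=1}^nK((x-X_k)/a)} .
\]
The estimators are
\[
\widehat\mu_{b_n}(x)=\sum_{j=1}^nw_j(x;b_n)Y_j,\qquad
\widehat\sigma^2_{h_n}(x)=\sum_{j=1}^nw_j(x;h_n)\{Y_j-\widehat\mu^*_{b_n}(X_j)\}^2,
\]
where $\widehat\mu^*_{b_n}=2\widehat\mu_{b_n}-\widehat\mu_{\sqrt2b_n}$. Terms of weight zero are omitted. The proofs show that the remaining denominators are positive with probability tending to one.

Fix design points $x_1<\dots<x_N$ in $I^\epsilon$, the set on which the assumptions control $\mu$ and $\sigma$. The first proposition contains all that we need to know about spatial dependence.

\begin{proposition}\label{prop:var}
Assume (A1)--(A4) and (A5)(i). Uniformly over $a\le2(b_n+h_n)$ and over measurable $g:\mathbb{R}\to[-1,1]$ vanishing outside an interval of length $a$,
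\[
\Var\Big(\sum_{j=1}^ng(X_j)\Big)\lesssim na .
\]
\end{proposition}

The second is a limit theorem for kernel averages, which serves for both estimators.

\begin{proposition}\label{prop:clt}
Assume (A1)--(A5). Let $(a_n)$ be $(b_n)$ or $(h_n)$, and suppose that $na_n\to\infty$. Let $Z_j=m(X_j)+G(X_j)H(V_j)$, where $m\in C^2(I^\epsilon)$, $G$ is continuous on $I^\epsilon$, and $H(V_1)$ has mean $0$ and variance $1$. Then
\[
\sqrt{na_n}\Big(\sum_{j=1}^nw_j(x_\ell;a_n)Z_j-m(x_\ell)\Big)_{\ell=1}^N
\stackrel{d}{\to}
N\Big(0,\ \|K\|_{L^2}^2\diag\Big(\frac{G^2(x_\ell)}{f(x_\ell)}\Big)_{\ell=1}^N\Big).
\]
\end{proposition}

We can now state Theorems 3.1 and 3.2 of \cite{Ku19}. Let $I_N$ be the identity matrix of order $N$.

\begin{theorem}\label{thm:mean}
Assume (A1)--(A5). Then
\[
\sqrt{\frac{nb_n}{\|K\|_{L^2}^2}}
\left(\frac{\sqrt{f(x_\ell)}\,\{\widehat\mu_{b_n}(x_\ell)-\mu(x_\ell)\}}{\sigma(x_\ell)}\right)_{\ell=1}^N
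\stackrel{d}{\to}N(0,I_N).
\]
\end{theorem}

\begin{theorem}\label{thm:var}
Assume (A1)--(A6) and $\nu:=E[V_1^4]-1>0$. Then
\[
\sqrt{\frac{nh_n}{\nu\|K\|_{L^2}^2}}
\left(\frac{\sqrt{f(x_\ell)}\,\{\widehat\sigma^2_{h_n}(x_\ell)-\sigma^2(x_\ell)\}}{\sigma^2(x_\ell)}\right)_{\ell=1}^N
\stackrel{d}{\to}N(0,I_N).
\]
\end{theorem}

\begin{remark}
The proofs use mixing and joint densities only for pairs of sites, and they do not use (A1)(iii). They need two derivatives of $\mu$, two moments of $V_1$ for Theorem \ref{thm:mean}, and four moments for Theorem \ref{thm:var}. The bandwidths need not be of the same order. The central limit theorem for the density estimator, which \cite{Ku19} derives from \cite{LuTj14}, is neither used nor reproved. The bias cancellation in $\widehat\mu^*_{b_n}$ plays no part either, in agreement with \cite{FaYa98} and Remark 1 of \cite{ZhWu08}.
\end{remark}

\subsection{Confidence bands}
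By \eqref{lln} below, the kernel density estimator is consistent at each $x_\ell$. Slutsky's lemma allows $f$, $\sigma$ and $\nu$ in the normalizing factors to be replaced by any consistent estimators. Joint confidence intervals at $x_1,\dots,x_N$ then follow as in \cite{Ku19}, with a quantile of the maximum modulus of $N$ independent standard normal variables as the critical value.

\appendix

\section{Proofs}\label{app:proofs}

We drop the subscript $n$ from bandwidths. Replacing $K$ by $LK(L\,\cdot)$ and multiplying the bandwidths by $L$ changes neither the estimators nor the conclusions, and preserves the assumptions we use. So we may suppose that $K$ vanishes outside $[-1,1]$.

\begin{proof}[Proof of Proposition \ref{prop:var}]
Put $\rho=\theta/\gamma<1/2$ and $\alpha_{jk}=\alpha(\{s_j\},\{s_k\})$. Keeping one term of the sum in (A1)(ii) gives $\varphi^\theta(m)=O(m^{-3\gamma})$. Since $\varphi$ decreases and $\alpha_{jk}\le1$, it follows that $\alpha_{jk}^\rho\lesssim(1+\|s_j-s_k\|)^{-3}$.

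Let $j\ne k$. The covariance of $g(X_j)$ and $g(X_k)$ is $O(a^2)$, because the densities are bounded. Its modulus is also at most $4\alpha_{jk}$, by the covariance inequality for variables bounded by $1$ \citep{Ib62}. A weighted geometric mean of the two bounds gives
\[
|\Cov(g(X_j),g(X_k))|\lesssim a^{2-2\rho}(1+\|s_j-s_k\|)^{-3}.
\]
Grouping the sites by unit squares and using (A5)(i), we get $\sum_k(1+\|s_j-s_k\|)^{-3}\lesssim\delta_n^{-2}$. Also $\Var(g(X_j))\lesssim a$. The variance of the sum is therefore at most a constant times $na(1+\delta_n^{-2}a^{1-2\rho})$, and $\delta_n^{-2}a^{1-2\rho}\to0$ by (A2)(iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
(Step 1): \emph{The denominator and the bias.}
Fix $x\in I^\epsilon$ and put $U_j=(x-X_j)/a$. Let $g$ be bounded, measurable and zero outside $[-1,1]$. Since $E[g(U_j)]=a\int g(u)f(x-au)\,du$, Assumption (A5)(ii) and Proposition \ref{prop:var} give
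\begin{equation}\label{lln}
\frac1{na}\sum_jg(U_j)=f(x)\int g+O_P\big(a+(na)^{-1/2}\big).
\end{equation}
In particular $(na)^{-1}\sum_jK(U_j)\to f(x)$ in probability. When $|U_j|\le1$ we have $m(X_j)-m(x)=-am'(x)U_j+O(a^2)$. Applying \eqref{lln} to $uK(u)$, whose integral is zero, and to $|K|$, we obtain
\[
\frac1{\sqrt{na}}\sum_jK(U_j)\{m(X_j)-m(x)\}=O_P\big(\sqrt{na^5}+a\big)=o_P(1).
\]

(Step 2): \emph{The noise.}
Put
\[
T_\ell=\sum_jc_{\ell j}H(V_j),\qquad c_{\ell j}=\frac{G(X_j)}{\sqrt{na}}K\Big(\frac{x_\ell-X_j}{a}\Big).
\]
By Step 1 and Slutsky's lemma, it remains to show that $T_1,\dots,T_N$ converge jointly to independent centred normal variables with variances $v_\ell=f(x_\ell)G^2(x_\ell)\|K\|_{L^2}^2$.

Continuity of $G$ and \eqref{lln} with $g=K^2$ give $\sum_jc_{\ell j}^2\to v_\ell$ in probability. Fix $t\in\mathbb{R}^N$ and put $c_j=\sum_\ell t_\ell c_{\ell j}$. For large $n$ the windows $[x_\ell-a,x_\ell+a]$ are disjoint, so
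\[
\sum_jc_j^2\stackrel{P}{\to}\sum_\ell t_\ell^2v_\ell,\qquad \max_j|c_j|\lesssim(na)^{-1/2}\to0 .
\]
The characteristic function of $H(V_1)$ satisfies $\chi(u)=\exp\{-u^2/2+o(u^2)\}$ as $u\to0$. Given $X$, the $c_j$ are constants and the $V_j$ are i.i.d. Hence
\[
E_X\big[e^{i\sum_\ell t_\ell T_\ell}\big]=\prod_j\chi(c_j)
=\exp\Big\{-\frac{1+o(1)}2\sum_jc_j^2\Big\}
\stackrel{P}{\to}\exp\Big\{-\frac12\sum_\ell t_\ell^2v_\ell\Big\}.
\]
The left side has modulus at most $1$, so its expectation has the same limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Apply Proposition \ref{prop:clt} with $a=b$, $m=\mu$, $G=\sigma$ and $H(v)=v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let $x$ be a design point. Put $w_j=w_j(x;h)$, $\varepsilon_j=\sigma(X_j)V_j$ and $e_j=\widehat\mu_b^*(X_j)-\mu(X_j)$, so that
\begin{equation}\label{split}
\widehat\sigma_h^2(x)=\sum_jw_j\varepsilon_j^2-2\sum_jw_j\varepsilon_je_j+\sum_jw_je_j^2 .
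\end{equation}
Proposition \ref{prop:clt} with $a=h$, $m=\sigma^2$, $G=\sqrt\nu\,\sigma^2$ and $H(v)=(v^2-1)/\sqrt\nu$ gives the required joint limit for the first sum. We show that the other two are $o_P((nh)^{-1/2})$.

(Step 1): \emph{The weights are small.}
Fix $\eta\in(0,1)$ and cut the line into cells of length $\eta b$. Of these, $O(1+h/b)$ meet $[x-h-2b,x+h+2b]$. The number of covariates in such a cell has mean $(1+o(1))n\eta bf(x)$, uniformly over the cells, and variance $O(nb)$ by Proposition \ref{prop:var}. By Chebyshev's inequality, all these counts lie between $(1-\eta)n\eta bf(x)$ and $(1+\eta)n\eta bf(x)$, except with probability
\[
O\Big(\frac{1+h/b}{nb}\Big)=O\Big(\frac1{nb}+\frac h{nb^2}\Big)=o(1).
\]
Suppose that they do, and let $|y-x|\le h$ and $a\in\{b,\sqrt2b\}$. The cells meeting $[y-a,y+a]$ have total length at most $4a$ and contain $O(nb)$ covariates. Bounding the kernel on each cell by its infimum gives
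\[
\frac1{naf(x)}\sum_kK\Big(\frac{y-X_k}a\Big)\ge\underline S-4\eta\sup|K|,
\]
where $\underline S$ is a lower Darboux sum for $\int K=1$ of mesh at most $\eta$. By (A6)(ii), we can fix $\eta$ so small that the right side exceeds $1/2$ for every such sum.

Combine this with \eqref{lln} for $K$ and $|K|$ at bandwidth $h$. We obtain an event $\Omega_n$, determined by $X_1,\dots,X_n$ and of probability tending to one, on which
\begin{equation}\label{weights}
|w_j|\lesssim\frac1{nh},\quad\sum_j|w_j|\lesssim1,\quad
|w_k(y;a)|\lesssim\frac1{nb},\quad\sum_k|w_k(y;a)|\lesssim1
\end{equation}
for all $j,k$ and all $y,a$ as above.

(Step 2): \emph{Orthogonality.}
Work on $\Omega_n$ and put $r_n=b^2+(nb)^{-1}$. If $w_j\ne0$, let $p_{jk}=2w_k(X_j;b)-w_k(X_j;\sqrt2b)$; otherwise let $p_{jk}=0$. In the first case $\sum_kp_{jk}=1$, so
\[
e_j=\beta_j+\sum_kp_{jk}\varepsilon_k,\qquad\text{where }\beta_j=\sum_kp_{jk}\{\mu(X_k)-\mu(X_j)\}.
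\]
Only indices with $|X_k-X_j|\le\sqrt2b$ contribute. Thus \eqref{weights} gives $|\beta_j|\lesssim b$ and $\sum_kp_{jk}^2\lesssim(nb)^{-1}$. Hence $E_X[e_j^2]\lesssim r_n$ whenever $w_j\ne0$, and $E_X|\sum_jw_je_j^2|\lesssim r_n$.

The middle sum in \eqref{split} equals $\sum_jw_jp_{jj}\varepsilon_j^2+R$, where
\[
R=\sum_jw_j\beta_j\varepsilon_j+\sum_{j<k}(w_jp_{jk}+w_kp_{kj})\varepsilon_j\varepsilon_k .
\]
By \eqref{weights}, $E_X|\sum_jw_jp_{jj}\varepsilon_j^2|\lesssim(nb)^{-1}\le r_n$. The variables $V_j$ and $V_jV_k$ $(j<k)$ are orthonormal given $X$, so
\[
E_X[R^2]\lesssim\sum_jw_j^2\Big(\beta_j^2+\sum_kp_{jk}^2\Big)\lesssim\frac{r_n}{nh}.
\]
Altogether, on $\Omega_n$,
\[
\sqrt{nh}\,E_X\Big|\widehat\sigma_h^2(x)-\sum_jw_j\varepsilon_j^2\Big|
\lesssim\sqrt{nh}\,r_n+\sqrt{r_n}
=\sqrt{nhb^4}+\sqrt{\frac h{nb^2}}+\sqrt{r_n}.
\]
This tends to zero by (A2)(ii), (A5)(iii) and (A6)(i), since $hb^4\le h^5+b^5$. Markov's inequality finishes the proof.
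\end{proof}

\section{Counterexamples}\label{app:ex}

We show that no part of (A5) or (A6) can be deleted. Unless stated otherwise, $\mu=0$, $\sigma=1$, the errors are standard normal, $K=\frac121_{[-1,1]}$, $b=h=n^{-1/4}$, the $X(s)$ are i.i.d.\ uniform on $[0,1]$, and $I=\{x\}$ with $x=1/2$. The sites are the first $n$ points, taken row by row, of a $\lceil\sqrt n\rceil\times\lceil\sqrt n\rceil$ grid of mesh $\delta_n=1/\log p_n$, where $p_n$ is the $n$th prime. Every field below satisfies (A1)(i) with $\psi(k,l)=C(k+l)$ and $\varphi(t)=e^{-t}$. Thus (A1) and (A2) hold with $\kappa=1$ and $\gamma=2$.

\begin{example}[The sites]
Let $X=W+Z$. Here $W$ is a centred stationary Gaussian field with unit variance and a continuous covariance function of compact support, and $Z$ is an independent field of i.i.d.\ standard normal variables. The joint densities in (A4) are at most $1$. Put $n-2$ sites within $1/n$ of the origin, and the other two at distance $n$ from the origin and $\delta_n$ from each other. This is a DEI scheme.

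Let $D$ be the number of covariates within $b$ of $x$, and let $\phi$ be the standard normal density. Chebyshev's inequality given $W$ shows that $D/(2nb)\to\phi(x-W(0))$ in probability. Given $X$, the statistic in Theorem \ref{thm:mean} is centred normal with variance $2nbf(x)/D$. Its limit is therefore a nondegenerate scale mixture of normal laws, which is not normal.
\end{example}

\begin{example}[The density]
Let $0<\lambda<1$, and let the covariates be i.i.d.\ with density $1+\sgn(y-x)|y-x|^\lambda$ on $[0,1]$. Take $\mu(y)=y$ and $b=n^{-1/(3+2\lambda)}$. The bias term $(nb)^{-1/2}\sum_jK((x-X_j)/b)(X_j-x)$ has mean $1/(2+\lambda)$ and variance $O(b^2)$. The noise term behaves as before, so the limit in Theorem \ref{thm:mean} is not centred. Thus no H\"older exponent below $1$ suffices in (A5)(ii).
\end{example}

\begin{example}[The bandwidths]
Assumption (A2) allows either bandwidth to be $n^{-2}$. The corresponding window at $x$ is then empty with probability tending to one.

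For the second part of (A6)(i), take $b=n^{-2/3}$ and $h=n^{-1/4}$. Let $D_j$ and $D_j'$ count the covariates within $b$ and $\sqrt2b$ of $X_j$. By Chernoff's bound, all these counts have exact order $nb$ with probability tending to one. The $j$th squared residual has conditional mean $1-2p_{jj}+\sum_kp_{jk}^2=1-1/D_j'$. The residual vector is $L(V_1,\dots,V_n)^\top$, where $L$ has bounded absolute row and column sums, hence bounded operator norm. The conditional variance of $\widehat\sigma_h^2(x)$ is twice the squared Frobenius norm of $L^\top\diag(w_j)L$, which is $O_P(1/(nh))$. So a bias of order $n^{-1/3}$ dominates fluctuations of order $n^{-3/8}$, and the statistic in Theorem \ref{thm:var} tends to $-\infty$ in probability.
\end{example}

\begin{example}[The kernel]
We construct a field and a Lebesgue integrable kernel for which too many residuals vanish. The mixing estimate is the counting argument for quasi-random graphs \citep{CGW89}.

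(Step 1): \emph{A field of digits.}
Fix an integer $r\ge2$, let $n=r^{20}$, and let $\Lambda$ be the set of nonzero differences of the $n$ sites. In Steps 1 and 2, limits are taken as an odd integer $q$ tends to infinity. There are sets $A=-A\subset\mathbb{Z}/q\mathbb{Z}$ such that
\begin{equation}\label{quasi}
\frac1q\sum_u\prod_{i=1}^kr1_A(u-y_i)=1+o(1)
\end{equation}
uniformly over $k\le n^2$ and distinct $y_1,\dots,y_k$. To see this, include each pair $\{v,-v\}$ in $A$ independently with probability $1/r$. The left side has mean $1+O(1/q)$, and one pair changes it by $O(1/q)$. By the bounded differences inequality \citep{Mc89}, a deviation of $q^{-1/3}$ has probability at most $2\exp(-cq^{1/3})$. A union bound gives \eqref{quasi}.

Give the points of $\mathbb{R}^2$ i.i.d.\ labels, equal to $0$ with probability $1-r^{-6}$ and otherwise uniform on $\{1,\dots,n^3\}$. Join $s$ and $t$ by an edge if $s-t\in\Lambda$ and their labels differ, and call the endpoint with the smaller label a parent of the other. In increasing order of labels, and with fresh randomness at each point, draw $\pi(s)$ uniformly from
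\[
\{u\in\mathbb{Z}/q\mathbb{Z}:u-\pi(t)\in A\text{ for every parent $t$ of $s$}\}.
\]
Put $\xi(s)=\pi(s)$, unless $\pi(s)=\pi(t)$ for some $t\in s+\Lambda$, in which case redraw $\xi(s)$ uniformly and independently. The field $\xi$ is stationary, and its marginals are uniform because adding a constant preserves its law. Its range of dependence is at most some $R_0$ not depending on $q$. Its restrictions to different cosets of $\delta_n\mathbb{Z}^2$ are independent.

(Step 2): \emph{Its joint laws.}
Let $S$ range over sets of bounded size. Uniformly in $S$, the labels and $y$, we have $P(\pi_S=y\mid\text{labels})=O(q^{-|S|})$, and
\begin{equation}\label{law}
P(\pi_S=y\mid\text{labels})=q^{-|S|}\Big\{\prod_{\text{edges }st\text{ in }S}r1_A(y_s-y_t)+o(1)\Big\}
\end{equation}
if $y$ has distinct coordinates. When $S$ contains all parents of its points, both claims follow from the construction and \eqref{quasi}. Both survive summation over one coordinate, by \eqref{quasi} again, since only boundedly many of its values repeat another coordinate. Every point has boundedly many ancestors, so the claims hold in general. In particular, a given point is redrawn with probability $O(1/q)$.

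Suppose that $S$ consists of at most four sampling sites. The product in \eqref{law} has expectation at most $1+4r^{-6}r^6=5$, and the sites that are not redrawn carry distinct values. Summing over the at most $16$ possible sets of redrawn sites gives $P(\xi_S=y)\le96q^{-|S|}$ for all $y$, when $q$ is large.

Next, the Cauchy--Schwarz inequality and \eqref{quasi} with $k\le2$ give
\[
q^{-2}\sum_{u,v}\{r1_A(u-v)-1\}g(u)g'(v)=o(1)
\]
uniformly over $|g|,|g'|\le1$. Take disjoint sets $S',S''$ of bounded size, and use \eqref{law} to compute the probability that an event on $S'$ and an event on $S''$ both occur. By the last display, with all other coordinates fixed, each edge between $S'$ and $S''$ can be deleted at cost $o(1)$. What remains is a function of the labels on $S'$ times a function of the labels on $S''$, and these are independent. Hence the mixing coefficient of $\xi$ satisfies $\alpha(S',S'')=o(1)$ uniformly. Given $\tau>0$, we can therefore choose $q$ so that
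\begin{equation}\label{mix}
\alpha(S',S'')\le\tau(|S'|+|S''|)e^{-d}
\end{equation}
for all disjoint finite sets at distance $d$. Indeed, \eqref{mix} is trivial if $d>R_0$, and also if $d\le R_0$ and $|S'|+|S''|>e^{R_0}/\tau$.

(Step 3): \emph{The covariates and the kernel.}
For $m\ge1$, carry out this construction independently with $r_m=10^m$ and $\tau=2^{-m}$, obtaining $n_m,q_m,A_m,\xi_m$. Take $q_m\ge1/b_{n_{m+1}}$ so large that $|A_m|\le3q_m/(2r_m)$, and that with probability at least $1-2^{-m}$ none of the $n_m$ sites is redrawn. Regard the digits as elements of $\{0,\dots,q_m-1\}$ and put
\[
Q_m=q_1\cdots q_m,\qquad X(s)=\sum_{m\ge1}\xi_m(s)/Q_m .
\]
This field is stationary with uniform marginals. The coefficient $\alpha$ is subadditive over independent fields \citep[Section 5]{Br05}, so \eqref{mix} gives (A1)(i). If $n\ne n_m$, then $\delta_n/\delta_{n_m}$ is irrational, so $\xi_m$ is i.i.d.\ on the sample of size $n$. Thus the joint densities in (A4) are at most $96$.

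If $\xi_m(s)-\xi_m(t)\in A_m$ modulo $q_m$, then $X(s)-X(t)$ lies in the symmetric set
\[
E_m=Q_m^{-1}(A_m+q_m\mathbb{Z}+[-1,1]).
\]
For $m\ge2$, this set has period $1/Q_{m-1}\le b_{n_m}$ and fills a fraction at most $3/r_m$ of each period. Remove from $[-1,1]$ the nonzero points of $E_m/b_{n_m}$ and $E_m/(\sqrt2b_{n_m})$ for all $m\ge2$. The measure removed is at most $18\sum_{m\ge2}r_m^{-1}=1/5$. Let $K$ be the uniform density on what is left. It satisfies (A3).

(Step 4): \emph{Failure of the limit theorem.}
Let $n=n_m$ and $m\to\infty$, and consider the labels of $\xi_m$. With probability tending to one, no sampling site is redrawn and the positive labels in the sample are distinct. A site with a positive label is then joined to every other site, so the kernel vanishes between them at both bandwidths $b$ and $\sqrt2b$. Its residual is zero, and it does not affect the other residuals. With $\widetilde f(x)=(nh)^{-1}\sum_jK((x-X_j)/h)$, this gives
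\[
n\,\widetilde f(x)\,\widehat\sigma_h^2(x)=n_0\,\widetilde f_0(x)\,\widehat\sigma^2_{h,0}(x),
\]
where the subscript $0$ refers to the subsample of sites with label $0$, taken before redrawing. Given the labels, the covariates in that subsample are i.i.d.\ uniform.

Suppose that Theorem \ref{thm:var} held without (A6)(ii). The bandwidth $n^{-1/4}$ is admissible for any sequence of sample sizes between $n/2$ and $n$, so both variance estimators would be $1+O_P(n^{-3/8})$. Both density estimators have mean $1$, so they are $1+O_P(n^{-3/8})$ by Proposition \ref{prop:var}. It would follow that $1-n_0/n=O_P(n^{-3/8})$. But $n-n_0$ is binomial with success probability $r_m^{-6}=n^{-3/10}$, a contradiction.
\end{example}

\begin{thebibliography}{99}

\bibitem[Bolthausen(1982)]{Bo82}
Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields.
\textit{Ann. Probab.} \textbf{10}, 1047--1050.

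\bibitem[Bradley(2005)]{Br05}
Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions.
\textit{Probab. Surv.} \textbf{2}, 107--144.

\bibitem[Chouaf and Liu(2026)]{ChLi26}
Chouaf, A. and Liu, H. (2026). Local Fr\'echet regression for manifold-valued random fields under spatial dependence. arXiv:2612.01607.

\bibitem[Chung et al.(1989)]{CGW89}
Chung, F.R.K., Graham, R.L. and Wilson, R.M. (1989). Quasi-random graphs.
\textit{Combinatorica} \textbf{9}, 345--362.

\bibitem[Fan and Yao(1998)]{FaYa98}
Fan, J. and Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression.
\textit{Biometrika} \textbf{85}, 645--660.

\bibitem[H\'ajek and \v{S}id\'ak(1967)]{HaSi67}
H\'ajek, J. and \v{S}id\'ak, Z. (1967). \textit{Theory of Rank Tests}. Academic Press, New York.

\bibitem[Hall and Carroll(1989)]{HaCa89}
Hall, P. and Carroll, R.J. (1989). Variance function estimation in regression: the effect of estimating the mean.
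\textit{J. Roy. Statist. Soc. Ser. B} \textbf{51}, 3--14.

\bibitem[Ibragimov(1962)]{Ib62}
Ibragimov, I.A. (1962). Some limit theorems for stationary processes.
\textit{Theory Probab. Appl.} \textbf{7}, 349--382.

\bibitem[Kurisu(2019)]{Ku19}
Kurisu, D. (2019). On nonparametric inference for spatial regression models under domain expanding and infill asymptotics. arXiv:1804.09402, version of July 2019.

\bibitem[Kurisu(2020)]{Ku20}
Kurisu, D. (2020). Nonparametric regression for locally stationary random fields under stochastic sampling design. arXiv:2005.06371.

\bibitem[Linke et al.(2022)]{Li22}
Linke, Y., Borisov, I., Ruzankin, P., Kutsenko, V., Yarovaya, E. and Shalnova, S. (2022). Universal local linear kernel estimators in nonparametric regression. arXiv:2207.00786.

\bibitem[Lu and Tj{\o}stheim(2014)]{LuTj14}
Lu, Z. and Tj{\o}stheim, D. (2014). Nonparametric estimation of probability density functions for irregularly observed spatial data.
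\textit{J. Amer. Statist. Assoc.} \textbf{109}, 1546--1564.

\bibitem[McDiarmid(1989)]{Mc89}
McDiarmid, C. (1989). On the method of bounded differences. In \textit{Surveys in Combinatorics, 1989}, 148--188. Cambridge University Press.

\bibitem[Robinson(1983)]{Ro83}
Robinson, P.M. (1983). Nonparametric estimators for time series.
\textit{J. Time Series Anal.} \textbf{4}, 185--207.

\bibitem[Robinson(2011)]{Ro11}
Robinson, P.M. (2011). Asymptotic theory for nonparametric regression with spatial data.
\textit{J. Econometrics} \textbf{165}, 5--19.

\bibitem[Ruppert et al.(1997)]{RWHH97}
Ruppert, D., Wand, M.P., Holst, U. and H\"ossjer, O. (1997). Local polynomial variance-function estimation.
\textit{Technometrics} \textbf{39}, 262--273.

\bibitem[Zhao and Wu(2008)]{ZhWu08}
Zhao, Z. and Wu, W.B. (2008). Confidence bands in nonparametric time series regression.
\textit{Ann. Statist.} \textbf{36}, 1854--1878.

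\end{thebibliography}
\end{document}
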